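# Limits of Q-Quadratic Convergence for Nonlinear Least Squares Methods with One Jacobian per Step

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study how fast the nonlinear least squares problem

$$\underset{x\in R^n}{\text{minimize}}\ f(x)=\tfrac12\|r(x)\|^2,\qquad r:R^n\to R^m, \tag{1.1}$$

can be solved near a local minimizer $x_*$ without second derivatives. If $J(x)$ is the Jacobian matrix of $r$, then

$$\nabla^2f(x)=C(x)+G(x),\qquad C(x)=J(x)^TJ(x),\qquad G(x)=\sum_{i=1}^m r_i(x)\nabla^2r_i(x). \tag{1.2}$$

We call $G_*=G(x_*)$ the *second-order term* of the problem. The standard Lipschitz and positive definiteness assumptions, (A1) and (A2) below, are always in force.

The Gauss-Newton method drops $G$. Structured quasi-Newton methods approximate it and converge superlinearly [4, 5]. Huschens [7] wrote the approximation as the product of the scalar $\|r(x_k)\|$ and a matrix. His method converges quadratically when $r(x_*)=0$ and superlinearly otherwise. Ogasawara and Yabe [10] extended both statements to all bounded parameters in the Huschens-Broyden family. The same pair of rates is known for hybrid methods, such as that of Zhou and Chen [15].

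In these results the quadratic rate is tied to a zero residual, and hence to $G_*=0$. We ask how much larger the set of second-order terms with a quadratic rate can be made. We allow every deterministic method that evaluates $r$ and $J$ once per step, with unlimited memory and arithmetic. A set $\Sigma$ of symmetric matrices is called *attainable* for a class of problems if a single such method converges locally and Q-quadratically on every problem of the class with $G_*\in\Sigma$.

For $m>n$ and semialgebraic $\Sigma$, we obtain the following answer.

| Class of problems | $\Sigma$ is attainable if and only if |
|---|---|
| (A1) and (A2) only, or $r\in C^3$ | $\Sigma$ is finite |
| $r\in C^4$ | $\dim\Sigma\le1$ |
| $r\in C^q$ ($4<q\le\infty$) or $r$ analytic, with $n\ge6$ | $\dim\Sigma\le1$ |

In each attainable case, the method can be chosen to converge superlinearly on all other problems.

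In particular, under the assumptions of [10], a different method allows the hypothesis $r(x_*)=0$ to be weakened to $G_*=0$. The Huschens method itself does not allow this. No method extends the quadratic rate to a closed set of positive Hausdorff dimension under those assumptions. With four derivatives, one unknown sizing factor, $G_*=\tau A$, can be identified fast enough for quadratic convergence. Two factors, $G_*=\tau_1A_1+\tau_2A_2$, cannot be, whatever the linearly independent matrices $A_1,A_2$ are.

We do not decide whether sets of dimension two or more become attainable for classes smoother than $C^4$ when $2\le n\le5$. Our lower bounds concern the Q-rate, as in [10], and not the R-order.

The lower bounds compare problems that give a method identical data. This principle comes from the theory of maximal order; see Brent, Winograd and Wolfe [3] and Woźniakowski [12]. Here the compared problems must also keep $G_*$ exactly in $\Sigma$, and the method may place its points in degenerate positions. The examples of Yuan [13] and of Liu, Li and Wen [9] give small Q-orders for particular quasi-Newton methods with exact line searches. In one variable, cubic interpolation is known to give order two [11]. Barzilai [1] announces quadratically convergent first-order interpolation methods in several variables. Theorem 2 shows that, in the sense used here, such a rate cannot hold on all $C^4$ problems. Our question and the switching in our method were suggested by superefficiency in statistics, due to Hodges and Le Cam [8].

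Section 2 defines the class of methods and gives an example for the Huschens method. Section 3 collects perturbation lemmas. Sections 4 and 5 prove the lower bounds, and Section 6 presents the matching method.

Below, $\|\cdot\|$ is the $l_2$ norm and $e_k=\|x_k-x_*\|$. The letter $c$ denotes positive constants that may change from line to line, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. A function has a *double zero* on a set if it vanishes there together with its gradient.

## 2 Huschens method and general methods

A *problem* is a twice continuously differentiable map $r$ with a local minimizer $x_*$ of (1.1) that satisfies the assumptions of [10].

**(A1)** Near $x_*$, the maps $r$, $J$ and $C$ are Lipschitz continuous, and $\nabla^2f(x)-\nabla^2f(x_*)=O(\|x-x_*\|)$.

**(A2)** The matrix $\nabla^2f(x_*)$ is positive definite.

We fix $n$ and $m$. A *start* consists of a point $x_0$ and a symmetric matrix $B_0$. A *method* is a sequence of maps

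$$x_{k+1}=\Phi_k\big(B_0;\ x_0,r(x_0),J(x_0);\ \ldots;\ x_k,r(x_k),J(x_k)\big), \tag{2.1}$$

with the convention that $x_{k+1}=x_k$ if $\nabla f(x_k)=0$. No regularity of $\Phi_k$ is required, and a partially defined map is extended arbitrarily. Trial points of a line search count as iterates.

A method *converges quadratically on a problem* if $e_k\to0$ and $e_{k+1}=O(e_k^2)$ for every start sufficiently close to $(x_*,\nabla^2f(x_*))$. The constant may depend on the start. Superlinear convergence is defined likewise, with $e_{k+1}=o(e_k)$.

The Huschens method has the form (2.1). It sets $x_{k+1}=x_k-B_k^{-1}\nabla f(x_k)$ with $B_k=C(x_k)+\|r(x_k)\|A_k$. Every update in the Huschens-Broyden family satisfies

$$A_{k+1}(x_{k+1}-x_k)=(J(x_{k+1})-J(x_k))^T\frac{r(x_{k+1})}{\|r(x_k)\|}. \tag{2.2}$$

**Example.** Let $n=1$, $r(x)=(x,\,1+x^3)^T$ and $x_*=0$. Then $G_*=0$, so the Gauss-Newton method converges quadratically. For every choice of the Broyden parameters, (2.2) gives

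$$B_k=1+9x_k^4+3(x_k+x_{k-1})(1+x_k^3)\frac{\|r(x_k)\|}{\|r(x_{k-1})\|}.$$

Since $f'(x)=x+3x^2(1+x^3)$ and $\|r(x)\|=1+O(x^2)$, we obtain

$$x_{k+1}=3x_kx_{k-1}\,(1+O(|x_{k-1}|))$$

whenever $0<|x_k|<|x_{k-1}|$ and $x_{k-1}$ is small. Thus $e_{k+1}/e_k^2\to\infty$ from every nearby start with $x_1\ne0$.

## 3 Preliminaries

In Sections 3–5 we assume $m>n$. The set $\Sigma$ is nonempty, and it is either closed or an embedded $C^2$ submanifold of the symmetric matrices.

We work in one of three Banach spaces $\mathcal X$ of real functions on $R^n$.

- For $q=3,4$, the space $\mathcal X_q$ consists of the $C^q$ functions whose derivatives of orders $0,\dots,q$ are bounded, with the usual norm.
- The space $\mathcal X_{\rm an}$ consists of the functions with a bounded holomorphic extension to $\{\|\mathrm{Im}\,x\|<1\}$. Its norm is the supremum of the modulus of the extension, and is submultiplicative.

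In each case the derivatives of $p$ up to order three are $O(\|p\|_{\mathcal X})$ on $R^n$.

We use three kinds of auxiliary functions. The first is a bounded substitute for $x-z$:

$$\xi_z(x)=(\sin(x_1-z_1),\dots,\sin(x_n-z_n))^T=x-z+O(\|x-z\|^3).$$

Next, fix a smooth $\psi$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$, and put $\psi_{z,\rho}(x)=\psi((x-z)/\rho)$. If $h$ is a form of degree $j\le q$ with coefficients $O(1)$, the product rule gives

$$\|\psi_{z,\rho}\,h(\xi_z)\|_{\mathcal X_q}=O(\rho^{j-q})\qquad(0<\rho\le1). \tag{3.1}$$

Finally, for a finite set $Y$ not containing $z$, put $d_y=\min(1,\|z-y\|)$ and

$$P_{Y,z}(x)=\prod_{y\in Y}\frac{1}{\sin d_y}\,\sin\frac{d_y\,(z-y)^T(x-y)}{\|z-y\|^2}.$$

This function belongs to all three spaces, vanishes on $Y$, and satisfies

$$P_{Y,z}(z)=1,\qquad \|P_{Y,z}\|_{\mathcal X_{\rm an}}\le\prod_{y\in Y}\frac2{d_y}. \tag{3.2}$$

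We now define the test problems. Fix $S_0\in\Sigma$ and set

$$f_0(x)=\tfrac12\lambda^2\|x\|^2+c_0+\tfrac12\xi_0(x)^TS_0\xi_0(x),\qquad \mathcal F=\{f:\|f-f_0\|_{\mathcal X}\le\eta_0\}.$$

Take $c_0$ and $\lambda$ large and $\eta_0$ small. Then every $f\in\mathcal F$ satisfies $\nabla^2f\succeq I$ and $2f(x)-\lambda^2\|x\|^2\ge1$ on $R^n$. It is the objective function of the problem

$$r(x)=\Big(\lambda x^T,\ \sqrt{2f(x)-\lambda^2\|x\|^2},\ 0,\dots,0\Big)^T.$$

This map is as smooth as $f$, and (A1) and (A2) hold. The data $r(x),J(x)$ are determined by $x,f(x),\nabla f(x)$.

We write $x(f)$ for the minimizer and $G(f)$ for the second-order term. By (1.2),

$$G(f)=\nabla^2f(x)-\Gamma(x,f(x))\ \text{ at }x=x(f),\qquad \Gamma(x,\tau)=\lambda^2I+\frac{\lambda^4xx^T}{2\tau-\lambda^2\|x\|^2}.$$

In particular $G(f_0)=S_0$. Decreasing $\eta_0$, we may assume that $G(\mathcal F)$ lies in a closed ball whose intersection with $\Sigma$ is compact.

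Uniformly on $\mathcal F$ we have $\|\nabla f(y)\|\asymp\|y-x(f)\|$. Let $f$ and $f+p$ belong to $\mathcal F$, and put $w=x(f+p)-x(f)$ and $H=\nabla^2f(x(f))$. Strong convexity and Taylor's formula give

$$\|w\|\asymp\|\nabla p\|,\qquad w=-H^{-1}\nabla p+O\big((\|\nabla p\|+\|\nabla^2p\|)\|\nabla p\|\big), \tag{3.3}$$

$$G(f+p)=G(f)+\nabla^2p+O(|p|+\|\nabla p\|), \tag{3.4}$$

where $p$ and its derivatives are evaluated at $x(f)$.

The first lemma moves the minimizer. The second adjusts the second-order term while keeping the data at a given point.

**Lemma 1** *Let $f\in\mathcal F$ and $x'=x(f)+w$ with $\|w\|\le1$. Let $S$ be symmetric, and let $\chi\in\mathcal X$ satisfy $\chi(x')=1$. There is a function $p=\chi\,(\alpha^T\xi_{x'}+\frac12\xi_{x'}^TZ\xi_{x'})$ with*

$$\alpha=O(\|w\|),\qquad Z=O\big(\|S-G(f)\|+\|w\|(1+\|\nabla\chi(x')\|)\big),$$

*such that $x(f+p)=x'$ and $G(f+p)=S$, provided that $f+p\in\mathcal F$.*

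*Proof.* Take $\alpha=-\nabla f(x')$ and

$$Z=S+\Gamma(x',f(x'))-\nabla^2f(x')-\alpha\nabla\chi(x')^T-\nabla\chi(x')\alpha^T.\qquad\square$$

**Lemma 2** *Let $f\in\mathcal F$, $\hat x\in R^n$, $\chi\in\mathcal X$ and $e=\|\hat x-x(f)\|$. Suppose that*

$$\kappa=e+|\chi-1|+e\|\nabla\chi\|+e^2\|\nabla^2\chi\|,$$

*evaluated at $x(f)$, is smaller than a suitable constant. Let $S$ be symmetric with $\|S-G(f)\|\le\omega$. Put $p_Z=\frac12\chi\,\xi_{\hat x}^TZ\xi_{\hat x}$, and suppose that $f+p_Z\in\mathcal F$ for all symmetric $Z$ with $\|Z\|\le2\omega$. Then one such $Z$ satisfies*

$$G(f+p_Z)=S,\qquad \nabla p_Z(x(f))=(S-G(f))(x(f)-\hat x)+O(\kappa\omega e).$$

*In particular, the minimizer moves by $O(\omega e)$.*

*Proof.* At $x(f)$ we have

$$p_Z=O(\omega e^2),\qquad \nabla p_Z=Z(x(f)-\hat x)+O(\kappa\omega e),\qquad \nabla^2p_Z=Z+O(\kappa\omega).$$

By (3.4), $G(f+p_Z)=G(f)+Z+R(Z)$, where $R$ is continuous and $R(Z)=O(\kappa\omega)$. For small $\kappa$, the map $Z\mapsto S-G(f)-R(Z)$ sends the ball $\|Z\|\le2\omega$ into itself. By Brouwer's theorem it has a fixed point, which has the required properties. The last assertion follows from (3.3). $\square$

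We call this operation a *correction at $\hat x$ with weight $\chi$*. The added function has a double zero at $\hat x$ and at every double zero of $\chi$.

The next lemma is a category argument that makes the constant of quadratic convergence uniform. A *cell* is a set

$$\mathcal T=\{f:\ \|f-\bar f\|_{\mathcal X}\le\eta,\ \ G(f)\in\Sigma,\ \ f-\bar f\text{ has a double zero on }Y\}.$$

Here $\eta>0$, the ball of radius $\eta$ about $\bar f$ lies in $\mathcal F$, $G(\bar f)\in\Sigma$, and $Y$ is a finite set on which $\nabla\bar f\ne0$. Cells are nonempty and closed.

**Lemma 3** *Suppose that a method converges quadratically on every $f\in\mathcal F$ with $G(f)\in\Sigma$. Then there are a cell $\mathcal T$, a start and a constant $K\ge1$ such that, for every $f\in\mathcal T$, the run from this start satisfies*

$$e_k\le K2^{-k},\qquad e_{k+1}\le Ke_k^2\qquad(k\ge0). \tag{3.5}$$

*Proof.* Suppose not. Enumerate all pairs consisting of a rational start and a positive integer $K$.

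Given a cell and the next pair, halve the radius of the cell. Some $f$ in the smaller cell violates an upper bound in (3.5) for some $e_j$. Then $e_j>0$, so $\nabla f\ne0$ at $x_0,\dots,x_j$ by our stopping convention. Form a new cell with center $f$, adding these points to $Y$. All its members produce the same $x_0,\dots,x_j$. If its radius is small enough, it lies in the old cell, and by (3.3) the violation persists throughout it.

Starting from a cell centered at $f_0$, we obtain nested cells whose radii may be taken to tend to zero. Their common element $f$ has $G(f)\in\Sigma$ and violates (3.5) for every rational start and every $K$. But a quadratically convergent run satisfies (3.5) for some $K$. This is a contradiction. $\square$

From now on we fix the method, the cell, the start and $K$ of Lemma 3. Constants may depend on them, but not on $k$ or on $f\in\mathcal T$. For a given run, put $Y_k=Y\cup\{x_0,\dots,x_{k-1}\}$.

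**Lemma 4** *For every $S\in\Sigma$ sufficiently near $G(\bar f)$, there is $f\in\mathcal T$ with $G(f)=S$, $\|f-\bar f\|_{\mathcal X}\le\eta/2$, and $e_k>0$ for all $k$. If $\mathcal X=\mathcal X_3$, we can also require*

$$e_k\ge c\,2^{-k}\min(1,e_0,\dots,e_{k-1})^2\qquad(k\ge0). \tag{3.6}$$

*Proof.* Lemma 1 with $w=0$ and $\chi=P_{Y,x'}^2$ gives $f^0\in\mathcal T$ with $G(f^0)=S$ and $\|f^0-\bar f\|_{\mathcal X}\le\eta/4$.

Suppose that $f^k$ has been constructed and that $\nabla f^k\ne0$ on $Y_k$. Apply Lemma 1 with the same $S$, with $\chi=P_{Y_k,x'}^2$, and with a vector $w\neq0$ such that $w^T(x(f^k)-x_k)\ge0$. Take $w$ so small that $\|p\|_{\mathcal X}\le2^{-k-3}\eta$. Then $f^{k+1}=f^k+p$ has the same iterates $x_0,\dots,x_k$, and $\|\nabla f^{k+1}(x_k)\|\ge\|w\|$. Later stages do not change this gradient. Hence the limit $f$ satisfies $e_k\ge c\|w\|>0$.

In $\mathcal X_3$, use instead $\chi=\psi_{x',\rho/2}$ with $\rho=\min(1,\mathrm{dist}(x(f^k),Y_k))$. By (3.1) we may take $\|w\|=c2^{-k}\rho^2$. The gradients on $Y_k$ are never changed again, so $\rho\asymp\min(1,e_0,\dots,e_{k-1})$. This gives (3.6). $\square$

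We close with notation used in all the lower bounds. Let $f\in\mathcal T$, let $k$ be large, and suppose that $e_k>0$. Put

$$y=x_k,\qquad z=x_{k+1},\qquad \xi=\xi_z,\qquad t=\|\xi(y)\|,\qquad u=\xi(y)/t.$$

By (3.5), we have $t=e_k(1+o(1))$ and $2^k=O(\log(1/t))$. Also $e_j\ge\min(1/K,e_l)$ for $j\le l$, and $e_{k-1}\ge\sqrt{e_k/K}$. The fixed nonzero gradients on $Y$ keep $x(f)$ away from $Y$. Therefore

$$x(f)-z=O(t^2),\qquad y-x(f)=tu+O(t^2),\qquad \mathrm{dist}(\{y,z\},Y_k)\ge c\sqrt t. \tag{3.7}$$

Let $f'\in\mathcal T$. If $f'-f$ has a double zero on $Y_{k+1}$, the two runs have the same $y,z,t,u$. If it has a double zero on $Y_{k+2}$, they also share $x_{k+2}$, and (3.5) yields

$$\|x(f')-x(f)\|=O(t^4). \tag{3.8}$$

Each lower bound uses two perturbations. The first keeps the data up to $y$ and puts the minimizer in a favorable position relative to $z$. The second also keeps the data at $z$, and its effect is compared with (3.8).

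## 4 Lower bound for $C^3$ problems

In this section $\mathcal X=\mathcal X_3$. We first show that the distances from $G(f)$ to the other points of $\Sigma$ have large gaps.

**Lemma 5** *There are positive constants $c_1,c_2,k_1$ with the following property. If $f\in\mathcal T$, $\|f-\bar f\|_{\mathcal X}\le\eta/2$, $k\ge k_1$ and $S'\in\Sigma$, then*

$$\|S'-G(f)\|\le c_1e_k\quad\text{implies}\quad\|S'-G(f)\|\le c_2e_k^2.$$

*Proof.* We may assume $e_k>0$. Put $E=S'-G(f)$ and $\omega=\|E\|$. Choose $w$ with $\|w\|=ct^2$ and $\|Ew\|=\omega\|w\|$. Apply Lemma 1 with $S=G(f)$ and $\chi=\psi_{x',t/2}$. The perturbation has a double zero on $Y_{k+1}$. By (3.1), its norm is at most $\eta/4$ if $c$ is small. One of the original and the perturbed functions, say $f_1$, satisfies

$$\|E(x(f_1)-z)\|\ge\tfrac12\omega\|w\|.$$

Correct $f_1$ at $z$ with weight $\psi_{z,t/2}$, so that the second-order term becomes $S'$. The correction has a double zero on $Y_{k+2}$. Its norm is $O(\omega/t)$, which is at most $\eta/4$ if $c_1$ is small. Here $\kappa=O(t^2)$, so Lemma 2 and (3.3) show that the minimizer moves by at least $c\omega t^2$. Now (3.8) gives $\omega=O(t^2)$. $\square$

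**Theorem 1** *Let $m>n$, and let $\Sigma$ be a countable union of closed sets. If $\Sigma$ is attainable for $C^3$ problems, then $\Sigma$ has Hausdorff dimension zero.*

*Proof.* Subsets of attainable sets are attainable. If the assertion fails, we may therefore assume that $\Sigma$ is closed and has Hausdorff measure $\mathcal H^s(\Sigma)>0$ for some $s>0$. Delete all rational open balls that meet $\Sigma$ in an $\mathcal H^s$-null set. Then every nonempty relatively open subset of $\Sigma$ has positive measure.

Apply Lemma 3. Let $U$ be a neighborhood of $G(\bar f)$ in $\Sigma$ on which Lemma 4 applies. For $S\in U$, take the function $f$ of that lemma. By (3.6), $e_{k_1}$ has a positive lower bound independent of $S$.

Let $d>0$ be a sufficiently small distance from $S$ to another point of $\Sigma$. Let $k\ge k_1$ be the largest index with $d\le c_1e_k$. Lemma 5 and (3.6) give

$$c_1e_{k+1}<d\le c_2e_k^2=O(2^ke_{k+1}),\qquad 2^k=O(\log(1/d)).$$

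Hence $c_1e_{k+1}\ge cd/\log(1/d)$. By Lemma 5 at index $k+1$, every point of $\Sigma$ within $cd/\log(1/d)$ of $S$ is within $O(d^2)$ of $S$.

Now let $V\subset U$ have small diameter $D>0$. For each $S\in V$, some point of $V$ lies at a distance $d\in[D/3,D]$ from $S$. Cover $V$ by balls of radius $cD/\log(1/D)$ with centers in $V$. This expresses $V$ as a union of $O((\log(1/D))^{n(n+1)/2})$ subsets of diameter $O(D^2)$. For small $D$, the $s$-th powers of their diameters sum to at most $D^s/2$.

Repeating the subdivision gives $\mathcal H^s(V)=0$. This is a contradiction when $V$ is a small neighborhood of $G(\bar f)$ in $\Sigma$. $\square$

## 5 Lower bounds for $C^4$ and analytic problems

Let $\Sigma$ be an embedded $C^2$ submanifold of dimension at least two. We use the notation of Section 3 and put $H=\nabla^2f(x(f))$. Since the tangent space has dimension at least two, there is a tangent matrix $E$ at $G(f)$ with

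$$\|E\|=1,\qquad u^TEu=0. \tag{5.1}$$

Let $\gamma$ be a curve in $\Sigma$ with $\gamma(0)=G(f)$ and $\gamma'(0)=E$. By compactness, it can be chosen on a fixed interval with $\gamma''=O(1)$.

There is also a unit vector $v$ such that

$$v^Tu=0,\qquad\|EH^{-1}v\|\ge c. \tag{5.2}$$

Indeed, the hyperplane $H^{-1}u^\perp$ does not contain $u$. If $E$ vanished on it, (5.1) would force the quadratic form of $E$ to vanish identically. The constant is uniform because $(E,u,H)$ ranges over a compact set.

**Theorem 2** *Let $m>n$. A set containing an embedded $C^2$ submanifold of dimension at least two is not attainable for $C^4$ problems.*

*Proof.* Suppose that the submanifold $\Sigma$ is attainable. Take $\mathcal X=\mathcal X_4$, the cell of Lemma 3, a function $f$ from Lemma 4, and a large $k$. Put

$$\sigma=t^{1/16},\qquad\beta=\max(\|Eu\|,t^{1/4}),\qquad\rho=c\sqrt t.$$

By (3.7), we can choose $c$ so that $\psi_{y,\rho}$ and $\psi_{z,\rho}$ vanish near $Y_k$. All perturbations below have norm $o(1)$, so the radius of the cell is never exceeded.

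*First perturbation.* We move the minimizer by a vector $w$ with $\|Ew\|\ge c\sigma\beta^2t^2$, keeping the data on $Y_{k+1}$.

Suppose first that $\beta=\|Eu\|$. Correct $f$ at $y$ with weight $\psi_{y,\rho}$, so that the second-order term becomes $\gamma(\sigma t)=G(f)+\sigma tE+O(t^2)$. The norm of the correction is $O(\sigma t\rho^{-2})=O(\sigma)$. Lemma 2, (3.3) and (3.7) give

$$w=\sigma t^2H^{-1}Eu+O(t^3).$$

Since $t=o(\sigma\beta^2)$, we have $\|Ew\|\ge u^TEw\ge c\sigma\beta^2t^2$.

Suppose next that $\beta=t^{1/4}$. Add

$$p=\sigma t^{1/2}\,\psi_{z,\rho}\,(v^T\xi)\,(t^2-\|\xi\|^2).$$

The last two factors both vanish at $y$, so $p$ has a double zero on $Y_{k+1}$. Its norm is $O(\sigma)$ by (3.1). At $x(f)$,

$$p=O(t^{9/2}),\qquad\nabla p=\sigma t^{5/2}v+O(t^{9/2}),\qquad\nabla^2p=O(t^{5/2}).$$

Restore the second-order term $G(f)$ by a correction at $y$ with weight $\psi_{y,\rho}$ and $\omega=O(t^{5/2})$. It has norm $O(t^{3/2})$ and moves the minimizer by $O(t^{7/2})$. The total displacement is $w=-\sigma t^{5/2}H^{-1}v+O(t^{7/2})$, and (5.2) gives the claim.

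In either case, one of the original and the perturbed functions, say $f_1\in\mathcal T$, satisfies

$$\|E(x(f_1)-z)\|\ge c\sigma\beta^2t^2,\qquad G(f_1)=\gamma(\tau),\quad\tau\in\{0,\sigma t\}. \tag{5.3}$$

*Second perturbation.* Put $\varepsilon=\sigma t^{3/2}/\beta\le t^{5/4}$, and add to $f_1$ the function

$$p=\varepsilon\,\psi_{z,\rho}\Big[\tfrac12\xi^TE\xi-\frac{(u^TE\xi)\|\xi\|^2}{t}\Big].$$

By (5.1), the bracket has double zeros at $\xi=0$ and $\xi=tu$. Thus $p$ has a double zero on $Y_{k+2}$. Its norm is $O(\varepsilon t^{-1}+\varepsilon\beta t^{-3/2})=O(\sigma)$. At $x(f_1)$,

$$p=O(\varepsilon t^4),\qquad\nabla p=\varepsilon E(x(f_1)-z)+O(\varepsilon t^3),\qquad\nabla^2p=\varepsilon E+O(\varepsilon t).$$

Hence $G(f_1+p)=\gamma(\tau+\varepsilon)+O(t^{9/4})$. A correction at $z$ with weight $\psi_{z,t/2}$ makes the second-order term equal to $\gamma(\tau+\varepsilon)$. It has norm $O(t^{1/4})$ and moves the minimizer by $O(t^{17/4})$.

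The resulting $f_2\in\mathcal T$ has the same data as $f_1$ on $Y_{k+2}$. By (3.3) and (5.3),

$$\|x(f_2)-x(f_1)\|\ge c\sigma^2\beta t^{7/2}-O(t^{17/4})\ge ct^{31/8}.$$

This contradicts (3.8) for large $k$. $\square$

Cutoff functions are not available for analytic problems. The next lemma supplies substitutes. They are obtained by repeatedly moving the minimizer off a hypersurface that contains the earlier iterates.

**Lemma 6** *Let $\mathcal X=\mathcal X_{\rm an}$ and $n\ge6$. For arbitrarily large $k$ there are $f\in\mathcal T$, with $\|f-\bar f\|_{\mathcal X}\le3\eta/4$ and $e_k>0$, and functions $a,b\in\mathcal X$ such that*

$$a=0\text{ on }Y_{k+1},\qquad b=0\text{ on }Y_k,\qquad a(z)=b(z)=1,$$

$$\|a\|_{\mathcal X}=O(t^{-8/7}),\qquad\|b\|_{\mathcal X}=O(t^{-4/7}).$$

*Proof.* We first estimate the products (3.2). The numbers $\delta_j=\min(1,e_j)$ satisfy $\delta_j\ge\delta_{j+1}/(K\delta_j)$, so $\prod_{j\le l}\delta_j\ge K^{-l}\delta_l^2$. Moreover, $\|z-x_j\|\ge e_j/2$ for $j\le k$, and $e_{k-i}\ge ct^{2^{-i}}$ for $0\le i\le5$. Factors exponential in $k$ are $t^{-o(1)}$. It follows that

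$$\|P_{Y_{k+1-i},z}\|_{\mathcal X}\le t^{-2^{1-i}-o(1)}\qquad(0\le i\le5). \tag{5.4}$$

By (3.7), each of the $O(k)$ factors of $P_{Y_k,z}$ has first and second derivatives $O(t^{-1/2})$. Within distance $O(t^2)$ of $z$, this product is therefore $1+o(1)$, its gradient is $O(kt^{-1/2})$, and its Hessian is $O(k^2t^{-1})$. Consequently $\kappa=o(1)$ for a correction at $y$ with weight $P_{Y_k,z}^2$. Similarly, $P=P_{Y_{k+1},z}$ satisfies $\nabla P(z)=O(1/t)$.

Let $17/15\le\theta\le7/3$ and $\bar\theta=\min(\theta,7/4)$. Consider the following property at index $k$: we have $e_k>0$, and some $a\in\mathcal X$ satisfies

$$a=0\text{ on }Y_{k+1},\qquad a(z)=1,\qquad\|a\|_{\mathcal X}\le t^{-\theta},\qquad\nabla a(z)=O(t^{-\bar\theta}). \tag{5.5}$$

For a function $f$ from Lemma 4, this holds at every large $k$ with $a=P$ and $\theta=7/3$. We show that a perturbation of norm $o(1)$, which keeps $G(f)$ and the data on $Y_{k+1}$, yields (5.5) at index $k+1$ with

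$$\theta_+=\frac{1+\theta}2+\frac1{15}. \tag{5.6}$$

Since $n\ge6$, there is a unit vector $\nu$ orthogonal to $\xi(x_{k-4}),\dots,\xi(x_k)$. Put

$$\ell=(\nu^T\xi)\,P_{Y_{k-4},z},\qquad F=P-(\nabla P(z)^T\xi)\,a,\qquad d=t^{1+\theta+1/15}.$$

Then $\ell=0$ on $Y_{k+2}$, $\nabla\ell(z)=\nu$, and $\|\ell\|_{\mathcal X}\le t^{-1/16-o(1)}$ by (5.4). Also $F=0$ on $Y_{k+1}$, $F(z)=1$, $\nabla F(z)=0$, and $\|F\|_{\mathcal X}=O(t^{-1-\theta})$. Thus $p=d\,\ell F$ has a double zero on $Y_{k+1}$ and norm $o(1)$.

Within distance $O(t^2)$ of $z$, (5.5) gives $a=O(1)$, $\nabla a=O(t^{-\bar\theta})$ and $\nabla^2a=O(t^{-\theta})$. In that region we obtain

$$\nabla^2F=O(t^{-1-\bar\theta}),\qquad\nabla F=O(t^{1-\bar\theta}),\qquad F=1+o(1),$$

$$\nabla^2\ell=O(t^{-1/15}),\qquad\nabla\ell=\nu+o(1),\qquad\ell=O(t^2).$$

Hence, at $x(f)$,

$$p=O(dt^2),\qquad\nabla p=d(\nu+o(1)),\qquad\nabla^2p=O(dt^{1-\bar\theta}).$$

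Add $p$, and restore $G(f)$ by a correction at $y$ with weight $P_{Y_k,z}^2$. Here $\omega=O(dt^{1-\bar\theta})=O(t^{2+1/15})$, so the correction has norm $o(1)$ by (5.4). It moves the minimizer by $O(dt^{2-\bar\theta})=o(d)$.

The total displacement is $-dH^{-1}\nu+o(d)$. It changes the value of $\ell$ at the minimizer by $-d\,\nu^TH^{-1}\nu+o(d)$. So either the original or the perturbed function satisfies $|\ell(x(f))|\ge cd$, and we keep that one.

Since $\ell(z)=0$, we have $e_{k+1}>0$. Since $e_{k+2}=O(t^4)=o(d)$, we have $|\ell(x_{k+2})|\ge cd$. The function $a_+=\ell/\ell(x_{k+2})$ thus has norm $o(t^{-1-\theta-2/15})$. The next value of $t$ is $O(t^2)$, so the norm bound in (5.5) holds with $\theta_+$. The gradient bound follows because $\theta_+\le26/15<7/4$. This proves (5.6).

After $j$ repetitions the exponent is $17/15+(6/5)2^{-j}$, which is less than $8/7$ for $j\ge7$. Perform eight repetitions and call the final index $k$. The last function is the required $a$. The preceding one vanishes on $Y_k$, equals $1$ at $y$, and has norm $O(t^{-4/7})$. Its value at $z$ is $1+O(t^{3/7})$, and dividing by this value gives $b$. $\square$

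**Theorem 3** *Let $m>n\ge6$. A set containing an embedded $C^2$ submanifold of dimension at least two is not attainable for real analytic problems.*

*Proof.* Suppose that the submanifold $\Sigma$ is attainable. Apply Lemmas 3 and 6, and choose $E,\gamma,v$ as at the beginning of this section.

*First perturbation.* Add

$$p=t^{7/3}\,(v^T\xi)\,a\,\big(2b(2-b)-a\big).$$

At each point of $Y_{k+1}$ at least two factors vanish, and $\|p\|_{\mathcal X}=O(t^{7/3-16/7})=o(1)$. The function $a(2b(2-b)-a)$ has value $1$ and gradient $0$ at $z$. Thus $p(z)=0$, $\nabla p(z)=t^{7/3}v$ and $\nabla^2p(z)=0$. At $x(f)$, Taylor's formula gives

$$p=O(t^4),\qquad\nabla p=t^{7/3}v+O(t^4),\qquad\nabla^2p=O(t^2).$$

Restore $G(f)$ by a correction at $y$ with weight $b^2$. Here $\omega=O(t^2)$ and $\kappa=O(t^{3/7})$. The correction has norm $O(t^{6/7})$ and moves the minimizer by $O(t^3)$. By (5.2), one of the original and the perturbed functions, say $f_1\in\mathcal T$, satisfies

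$$\|E(x(f_1)-z)\|\ge ct^{7/3},\qquad G(f_1)=G(f).$$

*Second perturbation.* Put $\varepsilon=t^{8/5}$, and add to $f_1$ the function

$$p=\varepsilon\Big[\tfrac12b^2\,\xi^TE\xi-t\,(u^TE\xi)\,(b-a)^2\Big].$$

It has a double zero on $Y_k$ and at $z$. At $y$ we have $a=0$ and $\xi=tu$. By (5.1), both terms in the bracket vanish there, and both have gradient $t\,b(y)^2\xi'(y)^TEu$. So $p$ has a double zero on $Y_{k+2}$.

Furthermore, $\|p\|_{\mathcal X}=O(\varepsilon t^{-9/7})=O(t^{11/35})$ and $\nabla^2p(z)=\varepsilon E$. At $x(f_1)$,

$$p=O(t^4),\qquad\nabla p=\varepsilon E(x(f_1)-z)+O(t^4),\qquad\nabla^2p=\varepsilon E+O(t^{81/35}).$$

Hence $G(f_1+p)=\gamma(\varepsilon)+O(t^{81/35})$. Correct at $z$ with weight $a^2$, so that the second-order term becomes $\gamma(\varepsilon)$. Here $\kappa=O(t^{6/7})$. The correction has norm $O(t^{81/35-16/7})=O(t^{1/35})$ and moves the minimizer by $o(t^4)$.

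The resulting $f_2\in\mathcal T$ has the same data as $f_1$ on $Y_{k+2}$, but

$$\|x(f_2)-x(f_1)\|\ge ct^{8/5+7/3}-O(t^4)\ge ct^{59/15}.$$

This contradicts (3.8) for large $k$. $\square$

## 6 Quadratic and superlinear convergence of a matching method

We now show that points and curves are attainable. The method serves to prove this and is not tuned for computation.

Call a pair $(W,u)$ *separating* if $W$ is a nonempty compact set of symmetric matrices, $u$ is a unit vector, and, for some $c>0$,

$$|u^T(S-S')u|\ge c\|S-S'\|\qquad(S,S'\in W). \tag{6.1}$$

A singleton is separating with any $u$. A sufficiently short arc of a $C^1$ curve with tangent $E\neq0$ is separating with any $u$ such that $u^TEu\ne0$. Fix a sequence of separating pairs $(W_i,u_i)$ in which each pair occurs infinitely often.

The method runs in cycles. Each cycle first renews a Hessian approximation from $n$ steps that are kept independent, as in stabilized secant methods [6]. It then tests the hypothesis $G_*\in W_i$. The quantity $h_j$ below is the curvature of the cubic Hermite interpolant, which also underlies the modified secant condition of Zhang, Deng and Chen [14].

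**Structured Method with Tested Hypotheses:**

Start from $x_0$ with $B=B_0$, and stop if a gradient vanishes. For $i=1,2,\dots$, perform the following cycle, with $\mu=\|\nabla f(x)\|^{1/(4n+4)}$ evaluated at its first point.

*Step 1.* Take $n$ steps of the form

$$s=d+\mu^4\|d\|w,\qquad d=-B^{-1}\nabla f(x).$$

Here $w$ is a unit vector orthogonal to the earlier steps of this cycle, with $w^Td\ge0$. Then replace $B$ by the matrix that maps these $n$ steps to their gradient differences.

*Step 2.* Call the current point $z_0$, and put

$$t_0=\|\nabla f(z_0)\|,\qquad t_1=\mu^2t_0,\qquad t_2=\mu^2t_1,\qquad t_{j+1}=t_j^2/\mu\quad(j\ge2).$$

For $j=0,1,\dots$, set

$$z_{j+1}=z_j-M_j^{-1}\nabla f(z_j)+t_{j+1}u_i, \tag{6.2}$$

and end the cycle at $z_{j+1}$ unless

$$\mu t_{j+1}\le\|\nabla f(z_{j+1})\|\le t_{j+1}/\mu. \tag{6.3}$$

The matrices are chosen as follows. Take $M_0=M_1=B$. For $j\ge2$, put $s=z_j-z_{j-1}$ and

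$$h_j=6\big(f(z_{j-1})-f(z_j)\big)+\big(2\nabla f(z_{j-1})+4\nabla f(z_j)\big)^Ts.$$

Let $S_j\in W_i$ minimize $|s^T(C(z_j)+S)s-h_j|$. Take $M_j=C(z_j)+S_j$ if this matrix is within $\mu$ of $B$, and $M_j=B$ otherwise.

The offset in (6.2) aligns the steps with $u_i$. It also prevents an accidentally small error, from which the next step could not be quadratic. In the following lemmas $H=\nabla^2f(x_*)$, and we use the standard estimate

$$\|x-M^{-1}\nabla f(x)-x_*\|=O\big((\|M-H\|+\|x-x_*\|)\,\|x-x_*\|\big), \tag{6.4}$$

which follows from (A1) and (A2) for $(x,M)$ near $(x_*,H)$.

**Lemma 7** *On every problem the method is locally well defined and converges superlinearly. After Step 1 of each cycle, $\|B-H\|=O(\mu^4)$. If some cycle never ends, the convergence is quadratic.*

*Proof.* We show by induction that, for starts near $(x_*,H)$, each step at least halves the error and $B$ remains near $H$. Under this hypothesis $\mu$ is small, and the errors in the current cycle are $O(\mu^{4n+4})$.

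In Step 2 we have $t_{j+1}\le\mu^2t_j\le\mu\|\nabla f(z_j)\|$, by the definition of $t_0$ and by (6.3). Thus every step of the cycle uses a matrix within $\mu$ of the current $B$, and an offset $O(\mu\|\nabla f(x)\|)$. By (6.4),

$$e_{k+1}=O(\|B-H\|+\mu)\,e_k. \tag{6.5}$$

In Step 1, each normalized step has distance at least $\mu^4/2$ from the span of its predecessors. The matrix of normalized steps therefore has determinant at least $(\mu^4/2)^n$ in modulus, and its inverse is $O(\mu^{-4n})$. Each gradient difference equals $Hs+O(\mu^{4n+4}\|s\|)$. Hence the new matrix satisfies $\|B-H\|=O(\mu^4)$. This closes the induction.

If there are infinitely many cycles, then $\mu\to0$ and $B\to H$, so (6.5) gives superlinear convergence. If a cycle never ends, (6.3) gives $\|\nabla f(z_{j+1})\|\le\mu^{-4}\|\nabla f(z_j)\|^2$ for $j\ge2$, which is quadratic convergence. $\square$

**Lemma 8** *Let $(W,u)$ be separating and $G_*\in W$. Suppose that $W$ is a singleton or that $r\in C^4$. Then a cycle that uses $(W,u)$ with sufficiently small $\mu$ never fails the test (6.3).*

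*Proof.* We prove by induction that

$$\|z_j-x_*-t_ju\|\le\mu^{1/2}t_j\qquad(j\ge1). \tag{6.6}$$

This implies $\|\nabla f(z_j)\|\asymp t_j$, and hence (6.3) for small $\mu$. The constants below do not depend on $\mu$ or $j$.

For $j=1,2$, Lemma 7 and (6.4) bound the left side of (6.6) by $O(\mu^4t_{j-1})=O(\mu^2t_j)$.

Suppose that (6.6) holds up to some $j\ge2$. We claim that $S_j=G_*+O(t_j)$. This is trivial for a singleton. Otherwise $f\in C^4$, and Taylor's formula gives

$$h_j=s^T\nabla^2f(z_j)s+O(\|s\|^4).$$

By (6.6), $\|s\|\asymp t_{j-1}$ and $s/\|s\|=-u+O(\mu^{1/2})$. Since $t_{j-1}^2\le t_j$, the quantity minimized by $S_j$ is $O(t_j\|s\|^2)$ at $S=G_*$, and hence also at $S=S_j$. Therefore $s^T(S_j-G_*)s=O(t_j\|s\|^2)$. For small $\mu$, (6.1) holds with $s/\|s\|$ in place of $u$ and $c/2$ in place of $c$. This proves the claim.

It follows that $C(z_j)+S_j=H+O(t_j)$. This matrix is within $O(\mu^4)$ of $B$, so it is accepted as $M_j$. By (6.2) and (6.4),

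$$\|z_{j+1}-x_*-t_{j+1}u\|=O(t_j^2)=O(\mu t_{j+1}),$$

which gives (6.6) at $j+1$. $\square$

**Theorem 4** *Let $\Sigma_0$ be a countable set of symmetric matrices, and let $\Sigma_1$ be a countable union of one-dimensional $C^1$ submanifolds. There is a method of the form (2.1) that converges*

1. *superlinearly on every problem satisfying* (A1) *and* (A2);
2. *quadratically on every such problem with $G_*\in\Sigma_0$;*
3. *quadratically on every such problem with $r\in C^4$ and $G_*\in\Sigma_1$.*

*Proof.* Use the singletons of $\Sigma_0\cup\{0\}$ and countably many separating arcs that cover $\Sigma_1$, listing each infinitely often. The first assertion is Lemma 7.

In the other two cases, suppose that there were infinitely many cycles. Then $\mu\to0$, and a pair as in Lemma 8 would be used with arbitrarily small $\mu$. Such a cycle never fails the test, a contradiction. Hence the run stops at $x_*$ or remains in one cycle, and Lemma 7 gives quadratic convergence. $\square$

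A semialgebraic set is a finite union of embedded analytic submanifolds, and its dimension is the largest of their dimensions [2, Chapter 2]. Each such submanifold is a countable union of closed sets. Theorems 1–4 therefore give the classification stated in Section 1.

**Corollary** *Let $m>n$, and let $\Sigma$ be semialgebraic.*

1. *For all problems satisfying* (A1) *and* (A2), *or for $C^3$ problems, $\Sigma$ is attainable if and only if it is finite.*
2. *For $C^4$ problems, $\Sigma$ is attainable if and only if $\dim\Sigma\le1$.*
3. *If $n\ge6$, the second statement also holds for $C^q$ problems, $4<q\le\infty$, and for real analytic problems.*

*In each attainable case, the method can be chosen to converge superlinearly on every problem satisfying* (A1) *and* (A2).
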